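\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newcommand*{\real}{\mathbb{R}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\OPT}{\mathrm{OPT}}
\newcommand*{\outc}{\operatorname{out}}
\newcommand*{\inc}{\operatorname{in}}
\newcommand*{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Approximating Maximum Redundant Sets of Precedence Relations within a Factor Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the problem of removing as many inequalities as possible from a feasible system of precedence relations $x_i - x_j \le c_{ij}$ with rational data, without changing the solution set. The problem is NP-hard. The best approximation factor known so far is 2, which follows from the decomposition in [Sou 2015] and the algorithm in [Berman, DasGupta, and Karpinski 2009] for the maximization version of the equivalent digraph problem. A deterministic polynomial-time algorithm with factor $1.996$ is given. The factor is new already for equivalent digraphs. It remains valid when the relations carry nonnegative rational rewards and some relations must be retained, although with rewards the integrality gap of the standard cut relaxation tends to 2. The algorithm rounds a semidefinite program. Its analysis rests on the fact that the pairs of redundant edges forming rooted cuts of a given direction define a chordal bipartite graph.
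\end{abstract}

\section{Introduction}

\subsection{Statement of problem}
A precedence relation system on the variables $x_1,\ldots,x_n$ is a list of inequalities
\begin{equation} \label{eqn:system}
x_i - x_j \le c_{ij}, \quad (i,j) \in E,
\end{equation}
where $V = \{1,\ldots,n\}$ and $E \subseteq V \times V$. We identify (\ref{eqn:system}) with the directed graph $G = (V,E)$ in which edge $(i,j)$ has weight $c_{ij}$.

\begin{definition}[Redundant edge set]
A set $R \subseteq E$ is a redundant edge set if the inequalities indexed by $E \setminus R$ have the same solutions in $\real^n$ as (\ref{eqn:system}).
\end{definition}

{\bf The maximum redundant edge set problem:} given (\ref{eqn:system}) and a \emph{reward} $w_e \ge 0$ for each $e \in E$, find a redundant edge set $R$ that maximizes $w(R) = \sum_{e \in R} w_e$.

With unit rewards this is the first of the two problems posed by Sou \cite{Sou}. The optimal value is written $\OPT$. An algorithm has factor $\gamma$ if it always returns a redundant edge set with reward at least $\OPT/\gamma$. When all $c_{ij}$ vanish, a set is redundant exactly when its removal preserves reachability. The unit reward case is then the maximization version of the equivalent digraph problem, called \textsc{Max-ED} in \cite{BDK}.

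\subsection{Main contributions and previous works}
This paper contributes the following:
\begin{enumerate}
\item For feasible systems with rational data and every fixed $\varepsilon > 0$, a redundant edge set with reward at least $(240/479 - \varepsilon)\,\OPT$ is computed in deterministic polynomial time. In particular, the problem has an algorithm with factor $1.996$ (Theorem~\ref{thm:main}).
\item The same factor is obtained when prescribed relations must be retained, and for \textsc{Max-ED} with or without prescribed edges (Corollary~\ref{thm:maxed}).
\item In a strongly connected graph, consider the edges that can be removed one at a time, and join two of them if their joint removal prevents some node from reaching a fixed root. The resulting graph is shown to be bipartite, with no chordless cycle longer than four (Lemmas~\ref{thm:order} and \ref{thm:separator}). This is what makes the rounding possible.
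\end{enumerate}

Sou \cite[Theorems 1--3]{Sou} proved that the unit reward problem is NP-hard, that it is easy in the absence of zero-weight cycles, and that it decomposes into one tractable part and a number of strongly connected instances of the equivalent digraph problem. The decomposition extends that of Moyles and Thompson \cite{MT}. No guarantee for the hard parts is given in \cite{Sou}. They can be handled by the factor 2 algorithm of Berman, DasGupta and Karpinski \cite{BDK}, who also showed that \textsc{Max-ED} is MAX-SNP-hard. To our knowledge that factor has not been improved since it first appeared in 2007. The second problem of \cite{Sou}, where new relations may be introduced, is solvable in polynomial time (see also \cite{AGU,LLPY}) and is not treated here.

More attention has gone to minimizing the edges that are \emph{kept}. For unit costs the factor $\pi^2/6+\varepsilon$ of \cite{KRY} was lowered to $3/2$ in \cite{Vetta,BDK}. Hajiaghayi and Yun \cite{HY} recently obtained $3/2 - 2^{-300}$, and also went slightly below 2 for general costs. These factors do not carry over to the removed edges, which may be a small part of the graph.

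There is a specific obstacle at factor 2. In the graphs of Laekhanukit, Oveis Gharan and Singh \cite{LOS}, the cut relaxation removes one half of every edge, while only about a quarter of the total reward can actually be removed (Remark~\ref{rmk:gap}). A quarter is also what is guaranteed by choosing an in-arborescence and an out-arborescence independently, as in \cite{LOS,HKR}. Hence a better algorithm for general rewards needs a stronger upper bound on $\OPT$, and it needs to correlate the two arborescences when that bound is large. We obtain both from one semidefinite program.

Several ingredients are borrowed. The relaxation is modeled on the semidefinite programs for vertex cover \cite{KG,Karakostas}, and it is rounded with the random hyperplane of Goemans and Williamson \cite{GW}. The consequences drawn in Lemma~\ref{thm:separator} from our ordering lemma are classical for totally balanced matrices and chordal bipartite graphs \cite{HKS,GG}. The clusters in Section~\ref{subsec:clusters} combine the layering partitions of \cite{BCD} with randomly shifted distance bands in the style of \cite{KPR}. A semidefinite program has also been used recently to treat nearly half-integral solutions in correlation clustering \cite{CC}.

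\subsection{Application motivations}
Systems of the form (\ref{eqn:system}) express minimum and maximum time lags in scheduling, and removing relations before optimizing can shorten the subsequent computation \cite{Sou}. The maximization objective measures this saving directly. It is not diluted by the relations that every equivalent subsystem has to contain. Rewards allow for relations whose processing costs differ. Prescribed edges arise in the inference of signal transduction networks, where interactions with direct experimental evidence may not be discarded \cite{BDK}.

\subsection{Organization}
Section~\ref{sec:graph} lists the known results that are used and reduces the problem to strongly connected graphs. Section~\ref{sec:conflicts} shows how a pair of fractional solutions is rounded, and determines the structure of the cuts with two edges. Section~\ref{sec:approx} constructs the fractional solutions and proves the main theorem. Section~\ref{sec:conclusion} contains closing remarks. The appendices treat numerical precision and derandomization.

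\section{Graph interpretation of the problem} \label{sec:graph}
Section~\ref{subsec:tools} fixes notation and quotes five results. Section~\ref{subsec:reduction} adapts the decomposition of \cite{Sou} to general rewards.

\subsection{Notation and supplementary results} \label{subsec:tools}
\begin{assumption} \label{asm:standing}
System (\ref{eqn:system}) has a solution, $G$ has no self-loops, and all $c_{ij}$ and $w_e$ are rational numbers given in binary.
\end{assumption}

Let $d_{ij} \in \real \cup \{\infty\}$ be the least weight of a walk from $i$ to $j$ in $G$. Feasibility excludes closed walks of negative weight, so $d_{ij}$ is well defined and $d_{ii}=0$. In any directed graph, $\outc(X)$ and $\inc(X)$ are the sets of edges leaving and entering a node set $X$. An in-arborescence with root $r$ is a spanning tree directed towards $r$, and an out-arborescence is one directed away from $r$. The following results are used without proof.

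\begin{enumerate}[label=(F\arabic*)]
\item\label{fact:paths} \cite[Lemma 4]{Sou} A set $R$ is redundant if and only if, for every $(i,j) \in R$, the graph $(V,E \setminus R)$ has a path from $i$ to $j$ of weight at most $c_{ij}$. Equivalently, removing $R$ changes no $d_{ij}$.
\item\label{fact:polytope} \cite{Edmonds67} Let $\xi \ge 0$ be a vector on the edges of a directed graph, with $\sum_{e \in \outc(X)} \xi_e \ge 1$ for all nonempty node sets $X \not\ni r$. For any nonnegative rational costs $\kappa_e$, a cheapest in-arborescence with root $r$ costs at most $\sum_e \kappa_e \xi_e$. It can be found in polynomial time.
\item\label{fact:packing} \cite{Edmonds73,Lovasz} If at least two edges leave every nonempty node set $X \not\ni r$ of a directed multigraph, then two edge-disjoint in-arborescences with root $r$ exist. They can be found in polynomial time.
\item\label{fact:GW} \cite{GW} For unit vectors $p,p'$ and a standard Gaussian vector $g$,
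\[
\Ex\big[\sgn(g \cdot p)\sgn(g \cdot p')\big] = \tfrac{2}{\pi}\arcsin(p \cdot p').
\]
\item\label{fact:derand} \cite{MR,EIO} Fix $\eta > 0$. Consider an undirected graph with nonnegative rational edge weights of total $W$, whose vertices are assigned unit vectors with a given rational Gram matrix. In deterministic polynomial time one can find a cut whose weight is at least the expected weight of the random hyperplane cut minus $\eta W$.
\end{enumerate}
Statements \ref{fact:polytope} and \ref{fact:packing} also hold with all edges reversed.

\subsection{Reduction to strongly connected graphs} \label{subsec:reduction}
Write $i \sim j$ if $d_{ij} + d_{ji} = 0$. If $i \sim i'$, two applications of the triangle inequality give
\begin{equation} \label{eqn:additive}
d_{ij} = d_{ii'} + d_{i'j}, \quad d_{ji} = d_{ji'} + d_{i'i}, \quad \forall j \in V.
\end{equation}
In particular $\sim$ is an equivalence relation. Let $[v_1],\ldots,[v_K]$ be its classes. Call an edge $(i,j)$ \emph{tight} if $c_{ij} = d_{ij}$. Call an ordered pair $(k,l)$ with $k \neq l$ \emph{essential} if $d_{v_k v_l} < \infty$ and $d_{v_k v_m} + d_{v_m v_l} > d_{v_k v_l}$ for all $m \notin \{k,l\}$.

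Theorem 3 of \cite{Sou} describes the redundant edge sets of maximum cardinality. We need the corresponding description of all redundant edge sets, and include a proof.

\begin{lemma} \label{thm:decomposition}
A set $R \subseteq E$ is redundant if and only if
\begin{enumerate}[label=(\alph*)]
\item for each $k$, the tight edges of $E \setminus R$ inside $[v_k]$ form a strongly connected graph on $[v_k]$, and
\item for each essential pair $(k,l)$, some tight edge of $E \setminus R$ goes from $[v_k]$ to $[v_l]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be redundant and $d_{ij} < \infty$. By \ref{fact:paths}, $E \setminus R$ contains a walk from $i$ to $j$ of weight $d_{ij}$. Its edges are tight, and each of its nodes $z$ satisfies $d_{iz} + d_{zj} = d_{ij}$. If $i \sim j$, then $d_{iz} + d_{zi} \le d_{ij} + d_{ji} = 0$, so the walk stays in the class of $i$. This gives (a). If $i = v_k$, $j = v_l$ and $z \in [v_m]$, then (\ref{eqn:additive}) yields $d_{v_k v_m} + d_{v_m v_l} = d_{v_k v_l}$. For an essential pair the walk therefore stays in $[v_k] \cup [v_l]$, which gives (b).

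Conversely, assume (a) and (b). By (\ref{eqn:additive}), every walk of tight edges inside a class has least weight. Hence $E \setminus R$ preserves $d_{ij}$ inside each class. By (b) and (\ref{eqn:additive}), it also preserves $d_{v_k v_l}$ for each essential pair. Now let $k \neq l$ and $d_{v_k v_l} < \infty$. Take a longest sequence of distinct representatives from $v_k$ to $v_l$ whose consecutive distances sum to $d_{v_k v_l}$. If some consecutive pair were not essential, a third representative could be inserted between its members without changing the sum. By maximality that representative would already occur in the sequence. The distances between its two occurrences would then sum to zero, which would make two distinct representatives equivalent. So all consecutive pairs are essential, and $d_{v_k v_l}$ is preserved. By (\ref{eqn:additive}) all $d_{ij}$ are preserved, and \ref{fact:paths} applies.
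\end{proof}

The conditions of Lemma~\ref{thm:decomposition} concern pairwise disjoint sets of edges. For (b) it is optimal to keep one tight edge of least reward for each essential pair. Edges that occur in no condition are removed. What remains is one instance of the following problem for each class.

\begin{definition}[Removable set] \label{def:removable}
Let $H = (U,F)$ be a strongly connected graph with rewards $w_e \ge 0$. A set $R \subseteq F$ is removable if $(U, F \setminus R)$ is strongly connected. The largest reward of a removable set is denoted $\OPT(H)$.
\end{definition}

\section{Conflicts between redundant edges} \label{sec:conflicts}
From now on $H = (U,F)$ is as in Definition~\ref{def:removable}, and a root $r \in U$ is fixed. Let
\[
A := \{ e \in F \mid \{e\} \text{ is removable} \}.
\]
Every removable set is contained in $A$, so we assume $A \neq \emptyset$. An \emph{out-cut} is a set $\outc(X)$ with $\emptyset \neq X \subseteq U \setminus \{r\}$ that is contained in $A$. An \emph{in-cut} is defined likewise from $\inc(X)$. No such cut is removable, so each has at least two edges.

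\subsection{Rounding of two fractional solutions}
\begin{definition}[Admissible vector]
A vector $u \in [0,1]^A$ is out-admissible if $\sum_{e \in Q} (1-u_e) \ge 1$ for every out-cut $Q$. It is in-admissible if this holds for every in-cut.
\end{definition}

The next statement is the two-stage rounding of \cite{BDK}, applied to arbitrary fractional solutions. It has the same guarantee as the independent sampling in \cite{LOS,HKR}.

\begin{lemma} \label{thm:product}
Given a rational out-admissible vector $u^+$ and a rational in-admissible vector $u^-$, one can find in polynomial time a removable set $R$ with
\[
w(R) \ge \sum_{e \in A} w_e u_e^+ u_e^-.
\]
In particular, $\OPT(H) \ge w(A)/4$.
\end{lemma}
\begin{proof}
Let $T$ be a cheapest in-arborescence for the costs $w_e u_e^-$ on $A$ and $0$ elsewhere, and put $B = A \setminus T$. Apply \ref{fact:polytope} with $\xi = 1-u^+$ on $A$ and $\xi = 1$ elsewhere. The cost of $T$ is at most $\sum_{e \in A} w_e u_e^-(1-u_e^+)$, so
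\[
\sum_{e \in B} w_e u_e^- \ge \sum_{e \in A} w_e u_e^+ u_e^-.
\]
Next let $T'$ be a cheapest out-arborescence for the costs $w_e$ on $B$ and $0$ elsewhere. In the same way, its cost is at most $\sum_{e \in B} w_e(1-u_e^-)$. Thus $R = B \setminus T'$ has reward at least $\sum_{e \in B} w_e u_e^-$. It is removable because it avoids $T \cup T'$. The last claim follows by taking $u^+ = u^- = 1/2$.
\end{proof}

\begin{remark} \label{rmk:gap}
The cut relaxation maximizes $\sum_e w_e u_e$ over the vectors $u$ that are admissible in both directions. For every positive integer $k$, Lemmas 8 and 9 of \cite{LOS} provide a graph of total reward $k$ in which $u = 1/2$ is feasible on all edges, while every strongly connected spanning subgraph retains reward at least $(3k-13)/4$. Hence the integrality gap tends to 2, and for general rewards this relaxation cannot certify any smaller factor.
\end{remark}

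\subsection{Structure of the conflict graphs} \label{subsec:structure}
If all entries of $u$ are at most $2/3$, then only cuts with two edges can violate admissibility. These cuts are recorded in two undirected graphs.

\begin{definition}[Conflict graphs]
The graphs $\Gamma^+$ and $\Gamma^-$ have vertex set $A$. Two elements $e,f \in A$ are adjacent in $\Gamma^+$ if $\{e,f\}$ is an out-cut, and adjacent in $\Gamma^-$ if it is an in-cut.
\end{definition}

Elements $e,f$ are adjacent in $\Gamma^+$ exactly when some node cannot reach $r$ after both are removed. So $\Gamma^+$, and similarly $\Gamma^-$, can be built in polynomial time. Reversing all edges exchanges the two graphs. It is therefore enough to describe $\Gamma = \Gamma^+$, and every statement about $\Gamma$ applies to $\Gamma^-$ with its own coloring and order.

Double each edge of $F \setminus A$ and apply \ref{fact:packing}. This gives in-arborescences $T_1,T_2$ of $H$ that share no edge of $A$. Color the elements of $A \cap T_1$ \emph{red} and the other elements of $A$ \emph{blue}. An out-cut with two edges has one edge in $T_1 \setminus T_2$ and one in $T_2 \setminus T_1$. Hence adjacent elements have different colors, and elements outside $T_1 \cup T_2$ are isolated. Order the red elements linearly by $\prec$ so that the depths of their tails in $T_1$ are nonincreasing. Order the blue elements of $T_2$ in the same way using $T_2$, and put the other blue elements last. A path towards $r$ in either tree then meets the elements of $A$ in increasing order.

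\begin{lemma} \label{thm:order}
Let $e \prec e'$ have one color and $f \prec f'$ the other. If $ef$, $ef'$ and $e'f$ are edges of $\Gamma$, then so is $e'f'$.
\end{lemma}
\begin{proof}
By symmetry let $e,e'$ be red. Choose nonempty sets $X,Y,Z \subseteq U \setminus \{r\}$ with
\[
\outc(X) = \{e,f'\}, \quad \outc(Y) = \{e',f\}, \quad \outc(Z) = \{e,f\}.
\]
The path of $T_2$ from the tail of $e$ to $r$ starts in $X \cap Z$. It can leave $Z$ only by $f$ and $X$ only by $f'$, so it contains both edges. As $f \prec f'$, it traverses $f$ before it leaves $X$. Thus both ends of $f$ lie in $X$. The same argument for the path of $T_1$ from the tail of $f$ shows that both ends of $e$ lie in $Y$. Consequently $\outc(X \cup Y) \subseteq \{e',f'\}$. Since $r \notin X \cup Y$, this set is an out-cut. It has at least two edges, so it equals $\{e',f'\}$.
\end{proof}

\begin{lemma} \label{thm:separator}
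The following statements hold in $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item Every chordless cycle has length four.
\item Let $C,O,S \subseteq A$ be disjoint and nonempty. Suppose that $C$ and $O$ induce connected subgraphs, no edge joins $C$ to $O$, and each element of $S$ has a neighbor in $C$ and a neighbor in $O$. Then one can find $q_1,q_2 \in O$ in polynomial time such that each $s \in S$ is adjacent to one of them, and is joined to the other by a path with at most two edges inside $S \cup O$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e$ be the least red element of the cycle, and let $f \prec f'$ be its neighbors on the cycle. Let $e'$ be the other neighbor of $f$ on the cycle. By Lemma~\ref{thm:order}, $e'f'$ is an edge. It is not a chord, so the cycle is $(e,f,e',f',e)$.

(b) Let $s,s' \in S$ be distinct and nonadjacent. Join them by a shortest path with interior in $C$ and by a shortest path with interior in $O$. The union is a chordless cycle, so by (a) the two elements have a common neighbor in $O$. As $\Gamma$ is bipartite, elements of $S$ with different colors are therefore adjacent, and elements with the same color have a common neighbor in $O$.

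For a color that occurs in $S$, let $s_0$ be the least element of $S$ with that color, and let $q$ be the greatest neighbor of $s_0$ in $O$. Any other $s \in S$ of that color has a common neighbor $f \in O$ with $s_0$. Either $f = q$, or $f \prec q$ and Lemma~\ref{thm:order} applies to $s_0 \prec s$. In both cases $s$ is adjacent to $q$.

If only one color occurs in $S$, take $q_1 = q_2 = q$. Otherwise let $q_1$ and $q_2$ be the elements just found for red and for blue. A red $s \in S$ is adjacent to $q_1$, and it reaches $q_2$ through any blue element of $S$. The blue case is symmetric.
\end{proof}

\section{Approximation of maximum redundant edge set} \label{sec:approx}
Section~\ref{subsec:sdp} states the relaxation. Section~\ref{subsec:clusters} uses Lemma~\ref{thm:separator} to form clusters in which the vectors of the relaxation are close up to sign. Section~\ref{subsec:roundings} derives two pairs of admissible vectors, and Section~\ref{subsec:main} shows that the better pair achieves a factor below 2.

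\subsection{Semidefinite relaxation} \label{subsec:sdp}
The variables are unit vectors $y_0$ and $y_e$, $e \in A$. Define
\[
b_e := \tfrac12\, y_0 \cdot y_e \in [-\tfrac12,\tfrac12], \qquad \Delta(p,p') := \tfrac14 \|p-p'\|^2 .
\]
Let $P$ consist of the $2|A|$ signed vectors $\pm y_e$, $e \in A$, regarded as distinct objects even when they coincide as vectors. The relaxation is
\begin{subequations} \label{opt:sdp}
\begin{align}
\max \quad & \sum_{e \in A} w_e \big(\tfrac12 + b_e\big) \\
\text{subject to} \quad & \Delta(y_e,-y_f) \le -b_e - b_f, && \text{$ef$ an edge of $\Gamma^+$ or $\Gamma^-$}, \label{eqn:pair} \\
& \textstyle\sum_{e \in Q} b_e \le \tfrac12, && Q \subseteq A,\ |Q| = 3,\ \text{$Q$ not removable}, \label{eqn:triple} \\
& \Delta(p,p'') \le \Delta(p,p') + \Delta(p',p''), && p,p',p'' \in P. \label{eqn:triangle}
\end{align}
\end{subequations}
There are polynomially many constraints, and all are linear in the Gram matrix.

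For a removable set $R$, put $y_e = y_0$ on $R$ and $y_e = -y_0$ on $A \setminus R$. At most one element of a pair in (\ref{eqn:pair}) lies in $R$. Both sides of (\ref{eqn:pair}) are $0$ if one does, and $1$ if none does. At most two elements of a triple in (\ref{eqn:triple}) lie in $R$, and (\ref{eqn:triangle}) holds for vectors in $\{y_0,-y_0\}$. The objective value is $w(R)$. Hence the optimum of (\ref{opt:sdp}) is at least $\OPT(H)$.

In Sections~\ref{subsec:clusters} and \ref{subsec:roundings} a feasible solution of (\ref{opt:sdp}) is fixed, and $t := 1/40$.

\subsection{Clusters of a conflict graph} \label{subsec:clusters}
Let $\Gamma$ be one of the two conflict graphs, and let $\Gamma_0$ be its subgraph induced by the elements with $|b_e| < t$. Give each edge $ef$ of $\Gamma_0$ the length $-b_e-b_f$. By (\ref{eqn:pair}) this length lies in $[0,2t)$. Let $L$ denote the shortest path distance in $\Gamma_0$.

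Put $\chi_e = 1$ for red elements and $\chi_e = -1$ for blue ones. Adjacent elements have opposite colors, so (\ref{eqn:pair}) and (\ref{eqn:triangle}) give
\begin{equation} \label{eqn:embedding}
\Delta(\chi_e y_e, \chi_f y_f) \le L(e,f)
\end{equation}
for all $e,f$ in the same component of $\Gamma_0$.

In each component of $\Gamma_0$ choose a base element $o$. For $e$ in that component define the height $h(e) := L(o,e)$ and the interval
\[
J_e := \big[\, h(e) - |b_e|,\; h(e) + |b_e| \,\big].
\]
For an edge $ef$ of $\Gamma_0$ we have $|h(e)-h(f)| \le -b_e-b_f$. Consequently,
\begin{equation} \label{eqn:intervals}
J_e \cap J_f \neq \emptyset, \qquad \text{and} \qquad b_e > 0 \implies J_e \subseteq J_f .
\end{equation}
The implication holds because in that case $b_f \le -b_e$ and $|h(e)-h(f)| \le |b_f| - |b_e|$.

\begin{definition}[Cluster]
For $\lambda \in \real$, a cluster at level $\lambda$ is the vertex set of a connected component of the subgraph of $\Gamma_0$ induced by $\{ e \mid J_e \subseteq (\lambda,\infty) \}$.
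\end{definition}

\begin{lemma} \label{thm:centers}
For a cluster $C$ at level $\lambda$ one can find in polynomial time two elements $q_1(C), q_2(C)$ of $\Gamma_0$, depending only on the set $C$, such that every $e \in C$ satisfies
\begin{align*}
\max_{j = 1,2} L(e,q_j(C)) &\le h(e) - \lambda + 5t, \\
\tfrac12 \big( L(e,q_1(C)) + L(e,q_2(C)) \big) &\le h(e) - \lambda + 4t .
\end{align*}
\end{lemma}
\begin{proof}
Work in the component of $\Gamma_0$ containing $C$, with base element $o$. Let $N$ be the set of elements outside $C$ that have a neighbor in $C$. By (\ref{eqn:intervals}), $J_s$ meets $(\lambda,\infty)$ for every $s \in C \cup N$. Therefore
\begin{equation} \label{eqn:height}
h(s) > \lambda - t, \quad \forall s \in C \cup N.
\end{equation}
If $o \in C \cup N$, take $q_1(C) = q_2(C) = o$. Then (\ref{eqn:height}) gives $\lambda < t$, so $L(e,o) = h(e) \le h(e) - \lambda + t$.

Otherwise let $O$ be the component containing $o$ after $C \cup N$ is deleted, and let $S$ consist of the elements of $N$ with a neighbor in $O$. Fix $e \in C$ and a shortest path from $o$ to $e$. No edge joins $O$ to $C$, so the first element $s$ of this path outside $O$ belongs to $S$. By (\ref{eqn:height}),
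\[
L(e,s) = h(e) - h(s) \le h(e) - \lambda + t .
\]
In particular $S \neq \emptyset$. Let $q_1(C), q_2(C)$ be given by Lemma~\ref{thm:separator}(b). Every edge of $\Gamma_0$ has length below $2t$. Hence one of these two elements is within distance $2t$ of $s$ and the other is within $4t$. Both bounds follow.
\end{proof}

\subsection{Construction of admissible vectors} \label{subsec:roundings}
The first construction is effective when the numbers $b_e$ are close to zero. Rounding each $y_e$ separately would produce adjacent elements that are both rounded up. Instead, the elements of a cluster all follow one vector, and the elements on the boundary of a band are decided by the sign of $b_e$. A map $\sigma : P \to \{-1,1\}$ is called \emph{odd} if $\sigma(-p) = -\sigma(p)$ for all $p \in P$.

\begin{algorithm}[Signs for one conflict graph $\Gamma$] \label{alg:signs}
The input is a shift $\theta \in [0,2t)$, an index $j \in \{1,2\}$ and an odd map $\sigma$.
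\begin{enumerate}
\item Let $\Lambda = \theta + 2t\mathbb{Z}$. Call $e \in A$ \emph{pinned} if $|b_e| \ge t$, or if $|b_e| < t$ and $J_e$ meets $\Lambda$.
\item For a pinned element, set $a_e = 1$ if $b_e > 0$, and $a_e = -1$ otherwise.
\item For any other element, let $\lambda(e)$ be the largest point of $\Lambda$ below $h(e)$, and let $C(e)$ be the cluster at level $\lambda(e)$ that contains $e$. With $q = q_j(C(e))$, set
\[
p_e = \chi_e \chi_q y_q \in P, \qquad a_e = \sigma(p_e).
\]
\item Return the vector $u$ with $u_e = \frac12 + \frac16 a_e$.
\end{enumerate}
\end{algorithm}

Superscripts $+$ and $-$ will distinguish the quantities computed for $\Gamma^+$ and for $\Gamma^-$.

\begin{lemma} \label{thm:admissible}
For every input of Algorithm~\ref{alg:signs}, $u^+$ is out-admissible and $u^-$ is in-admissible.
\end{lemma}
\begin{proof}
All entries are $1/3$ or $2/3$. It is thus enough to show that adjacent elements $e,f$ of $\Gamma$ never have $a_e = a_f = 1$.

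Suppose that one of them, say $e$, is pinned and $a_e = 1$. Then $b_e > 0$, and $b_f \le -b_e < 0$ by (\ref{eqn:pair}). If $|b_f| \ge t$, then $f$ is pinned. If not, both elements are in $\Gamma_0$, and $f$ is pinned because $J_e \subseteq J_f$. In either case $a_f = -1$.

Suppose that neither is pinned. The intervals $J_e$ and $J_f$ intersect and avoid $\Lambda$. Hence $\lambda(e) = \lambda(f)$ and $C(e) = C(f)$. Since $\chi_e = -\chi_f$, we get $p_e = -p_f$ and $a_e = -a_f$.
\end{proof}

The two directions are correlated by giving them the same map $\sigma$. Define
\[
\varphi(b) := \max\{-1, \min\{1, b/t\}\}.
\]

\begin{lemma} \label{thm:expectation}
Choose independently two uniform shifts $\theta^+,\theta^- \in [0,2t)$, a uniform index $j \in \{1,2\}$ and a standard Gaussian vector $g$. Let $\sigma(p) = \sgn(g \cdot p)$. Run Algorithm~\ref{alg:signs} on $\Gamma^+$ with $(\theta^+,j,\sigma)$ and on $\Gamma^-$ with $(\theta^-,j,\sigma)$. Then for every $e \in A$,
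\[
\Ex\big[u_e^+ u_e^-\big] \ge \frac14 + \frac{\varphi(b_e)}{6} + \frac{1}{144}.
\]
\end{lemma}
\begin{proof}
Let $\nu = |\varphi(b_e)|$. In each direction $e$ is pinned with probability $\nu$, and the two events are independent. If $e$ is not pinned, its sign has mean zero given the shifts and $j$, because $g$ is symmetric. Therefore
\begin{equation} \label{eqn:moments}
\Ex[a_e^+] = \Ex[a_e^-] = \varphi(b_e), \qquad \Ex[a_e^+ a_e^-] = \nu^2 + (1-\nu)^2 \mu,
\end{equation}
where $\mu$ is the mean of $a_e^+ a_e^-$ conditioned on the event $\mathcal{N}$ that $e$ is pinned in neither direction. The last term is absent if $\nu = 1$.

We claim that $\mu \ge 1/3$. Given $\mathcal{N}$, in each direction $h(e) - \lambda(e)$ is uniform on $(|b_e|, 2t-|b_e|)$. So it is less than $2t$ and has mean $t$. Let $q^+$ and $q^-$ be the elements used for $e$ in step 3, and let
\[
D := L^+(e,q^+) + L^-(e,q^-).
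\]
Lemma~\ref{thm:centers} shows that $D \le 14t < 1/2$ on $\mathcal{N}$, and that $\Ex[D \mid \mathcal{N}] \le 10t = 1/4$. By (\ref{eqn:triangle}) and (\ref{eqn:embedding}),
\[
\Delta(p_e^+,p_e^-) \le \Delta(p_e^+,y_e) + \Delta(y_e,p_e^-) \le D,
\]
that is, $p_e^+ \cdot p_e^- \ge 1-2D$. The function $D \mapsto \frac{2}{\pi}\arcsin(1-2D)$ is convex and decreasing on $[0,1/2]$. By \ref{fact:GW} and Jensen's inequality,
\[
\mu \ge \Ex\Big[\tfrac{2}{\pi}\arcsin(1-2D) \;\Big|\; \mathcal{N}\Big] \ge \tfrac{2}{\pi}\arcsin\tfrac12 = \tfrac13 .
\]
This proves the claim. Now (\ref{eqn:moments}) gives
\[
\Ex[a_e^+a_e^-] \ge \nu^2 + \tfrac13(1-\nu)^2 = \tfrac14 + \tfrac43\big(\nu - \tfrac14\big)^2 \ge \tfrac14 .
\]
The statement follows from $u_e^+u_e^- = \frac14 + \frac{1}{12}(a_e^+ + a_e^-) + \frac{1}{36}a_e^+a_e^-$.
\end{proof}

The second construction uses the part of $b_e$ that $\varphi$ cuts off. Let $\beta := 240/443$ and
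\begin{equation} \label{eqn:second}
\psi(b) := \max\Big\{-\tfrac14, \min\big\{\tfrac14,\ \beta\,(b - t\varphi(b))\big\}\Big\}, \qquad \hat{u}_e := \tfrac12 + \psi(b_e).
\end{equation}

\begin{lemma} \label{thm:second}
The vector $\hat{u}$ is out-admissible and in-admissible.
\end{lemma}
\begin{proof}
The function $\psi$ is odd and nondecreasing, and $|\psi(b)| \le \min\{|b|,1/4\}$. For an out-cut or in-cut $Q$ we need $\sum_{e \in Q} \psi(b_e) \le |Q|/2 - 1$. If $Q = \{e,f\}$, then $b_e \le -b_f$ by (\ref{eqn:pair}), and the sum is at most $0$. If $|Q| = 3$ and all three $b_e$ are nonnegative, the sum is at most $1/2$ by (\ref{eqn:triple}). If $|Q|=3$ and some $b_e$ is negative, the sum is at most $1/4 + 1/4$. If $|Q| \ge 4$, it is at most $|Q|/4 \le |Q|/2 - 1$.
\end{proof}

\subsection{Approximation guarantee} \label{subsec:main}
A fixed convex combination of the two constructions dominates a multiple of the objective of (\ref{opt:sdp}), term by term.

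\begin{lemma} \label{thm:mixture}
Let $\rho = 240/479$ and $\alpha = 36/479$. For all $b \in [-1/2,1/2]$,
\begin{equation} \label{eqn:mixture}
\alpha\Big(\frac14 + \frac{\varphi(b)}{6} + \frac{1}{144}\Big) + (1-\alpha)\Big(\frac12 + \psi(b)\Big)^2 \ge \rho\Big(\frac12 + b\Big).
\end{equation}
\end{lemma}
\begin{proof}
The first term is positive. If $\psi(b) = 1/4$, the second term equals $\frac{443}{479}\cdot\frac{9}{16} > \rho$, and we are done. Otherwise $\psi(b) \ge \beta(b - t\varphi(b))$. The constants satisfy
\[
\frac{\alpha}{6} = \rho t, \qquad (1-\alpha)\beta = \rho, \qquad \frac14 + \frac{\alpha}{144} = \frac{\rho}{2}.
\]
Since $(1/2+\psi)^2 \ge 1/4 + \psi$, the left-hand side of (\ref{eqn:mixture}) is at least
\[
\frac14 + \frac{\alpha}{144} + \rho t \varphi(b) + \rho\big(b - t\varphi(b)\big) = \rho\Big(\frac12 + b\Big). \qedhere
\]
\end{proof}

The complete procedure has a fixed rational accuracy parameter $\eta > 0$.

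\begin{algorithm}[Large redundant edge set] \label{alg:main} \hspace{0cm}
\begin{enumerate}
\item Compute all $d_{ij}$, the classes and the essential pairs. For each essential pair keep one tight edge of least reward. Remove all other edges between classes, and all edges that are not tight.
\item For each class, let $H$ be the graph of the tight edges inside it, and compute $A$. If $A \neq \emptyset$, do the following.
\begin{enumerate}
\item Find a feasible solution of (\ref{opt:sdp}) with a rational Gram matrix and value at least $\OPT(H) - \eta\, w(A)$ (Appendix~\ref{app:sdp}).
\item Find inputs of Algorithm~\ref{alg:signs} for which $\sum_e w_e u_e^+ u_e^-$ is at least its mean under the distribution of Lemma~\ref{thm:expectation} minus $\eta\, w(A)$ (Appendix~\ref{app:derand}).
\item Apply Lemma~\ref{thm:product} to $(u^+,u^-)$ and to $(\hat{u},\hat{u})$. Of the two resulting sets, remove one with the larger reward.
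\end{enumerate}
\item Return the set $R$ of all removed edges.
\end{enumerate}
\end{algorithm}

\begin{theorem} \label{thm:main}
Fix $\varepsilon > 0$ and a rational $\eta \in (0,\varepsilon/8]$. For every system (\ref{eqn:system}) with nonnegative rewards that satisfies Assumption~\ref{asm:standing}, Algorithm~\ref{alg:main} runs in deterministic polynomial time and returns a redundant edge set $R$ with
\[
w(R) \ge \Big(\frac{240}{479} - \varepsilon\Big)\,\OPT .
\]
In particular, the maximum redundant edge set problem for such systems has a deterministic polynomial-time algorithm with factor $1.996$.
\end{theorem}
\begin{proof}
Each graph $H$ in step 2 is strongly connected, by Lemma~\ref{thm:decomposition} applied to the empty set. By Lemmas~\ref{thm:admissible} and \ref{thm:second}, both applications of Lemma~\ref{thm:product} are valid. So the set $R_H$ chosen in step 2(c) is removable, and $R$ is redundant by Lemma~\ref{thm:decomposition}. The appendices show that steps 2(a) and 2(b) take polynomial time, and the other steps consist of shortest path, reachability and arborescence computations.

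The larger of two numbers is at least any convex combination of them. Lemmas~\ref{thm:product}, \ref{thm:expectation} and \ref{thm:mixture} therefore give
\begin{align*}
w(R_H) &\ge \alpha \sum_{e \in A} w_e\, \Ex[u_e^+u_e^-] + (1-\alpha)\sum_{e \in A} w_e \hat{u}_e^2 - \eta\, w(A) \\
&\ge \rho \sum_{e \in A} w_e\big(\tfrac12 + b_e\big) - \eta\, w(A) \\
&\ge \rho\,\OPT(H) - 2\eta\, w(A) \;\ge\; (\rho - 8\eta)\,\OPT(H).
\end{align*}
The last inequality uses $w(A) \le 4\,\OPT(H)$. By Lemma~\ref{thm:decomposition}, $\OPT$ equals the reward removed in step 1 plus the sum of the values $\OPT(H)$. The guarantee follows by summation. Finally, $479/240 = 2 - 1/240 < 1.996$.
\end{proof}

\begin{corollary} \label{thm:maxed}
Under Assumption~\ref{asm:standing}, factor $1.996$ is also attained in deterministic polynomial time when a given set $E_0 \subseteq E$ must be retained. In particular, it is attained for the problem of removing the largest number, or the largest total nonnegative rational reward, of edges outside $E_0$ from a directed graph while preserving reachability.
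\end{corollary}
\begin{proof}
Subsets of redundant edge sets are redundant. Hence setting the rewards on $E_0$ to zero gives an unconstrained instance with the same optimum. Apply Theorem~\ref{thm:main} to it and return $R \setminus E_0$. For the second statement take all $c_{ij} = 0$. This system is feasible, and by \ref{fact:paths} a set is redundant exactly when its removal preserves reachability.
\end{proof}

With unit rewards, the second statement covers the problems \textsc{Max-ED} and \textsc{Max-TR}$_1$ of \cite{BDK}.

\section{Conclusions} \label{sec:conclusion}
Factor 2 is not the approximation threshold for removing redundant relations from a feasible precedence relation system, with or without rewards. The improvement has two sources. Fractional solutions with entries $1/3$ and $2/3$ are constrained only by cuts with two edges. In each direction these cuts form a chordal bipartite graph, which can be divided into bands where one vector of the relaxation represents a whole connected piece. We do not expect the constant $1.996$ to be the best possible. It remains open how far the factor can be lowered, and whether unit rewards permit a substantially better factor than general ones.

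\appendix

\section{Solving the relaxation with exact feasibility} \label{app:sdp}
Regard the off-diagonal entries of the Gram matrix as the variables of (\ref{opt:sdp}). The feasible region is convex and bounded, and a rational point can be tested and separated exactly in polynomial time. If the region contains a ball whose radius is inverse polynomial in $M = |A|$, then the ellipsoid method finds in polynomial time a rational feasible point with value within $\eta\, w(A)$ of the optimum \cite{GLS}.

To exhibit such a ball, let $\tau = 1/(2M)$. Take unit vectors $z_e$, $e \in A$, orthogonal to $y_0$ and with pairwise inner products $-1/M$. They exist because their Gram matrix has least eigenvalue $1/M$. Put
\[
y_e = -\sqrt{1-\tau}\; y_0 + \sqrt{\tau}\; z_e .
\]
The Gram matrix of $y_0$ and the $y_e$ is positive definite, and its least eigenvalue is at least inverse polynomial in $M$. Constraint (\ref{eqn:pair}) is equivalent to $(y_0+y_e)\cdot(y_0+y_f) \le 0$, and here
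\[
(y_0+y_e)\cdot(y_0+y_f) = \big(1-\sqrt{1-\tau}\big)^2 - \tau/M \le -\tau^2 .
\]
All $b_e$ are negative, so (\ref{eqn:triple}) has slack at least $1/2$. An instance of (\ref{eqn:triangle}) in which an element of $A$ is repeated holds for all unit vectors and can be omitted. Every other instance is equivalent to $1 - \omega \ge 0$ or to $1 + 3\omega \ge 0$, where $\omega = 1 - \tau - 2\tau^2 \in [0,1-\tau]$ is the common value of $y_e \cdot y_f$ for $e \neq f$. Thus all remaining constraints have inverse polynomial slack, as required.

\section{Removing the randomness} \label{app:derand}
Let $\Phi = \sum_{e \in A} w_e u_e^+ u_e^-$. In each direction, the residues modulo $2t$ of the endpoints of the intervals $J_e$ divide $[0,2t)$ into at most $2|A|+1$ open intervals, apart from finitely many points. While $\theta$ moves within one of them, the pinned elements and the clusters $C(e)$ do not change. Hence only $O(|A|^2)$ triples $(\theta^+,\theta^-,j)$ need to be tried. For at least one of them, the mean of $\Phi$ over $g$ is at least the overall mean. It remains to find, for a fixed triple, an odd map $\sigma$ with $\Phi(\sigma) \ge \Ex_g[\Phi] - \eta\, w(A)$.

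Let $Z$ be the set of elements pinned in neither direction. For odd $\sigma$,
\[
\Phi(\sigma) = \Phi_0 + \Phi_1(\sigma) + \frac{1}{36}\sum_{e \in Z} w_e\, \sigma(p_e^+)\sigma(p_e^-),
\]
where $\Phi_0$ is constant and $\Phi_1(-\sigma) = -\Phi_1(\sigma)$. In particular $\Ex_g[\Phi_1] = 0$.

Form an undirected graph on $P$ with two kinds of links. For each $e \in Z$, join $p_e^+$ to $-p_e^-$ by a link of the first kind with weight $w_e$, omitting it if it is a loop. For each $f \in A$, join $y_f$ to $-y_f$ by a link of the second kind. Its weight is the total weight of the links of the first kind that touch $y_f$ or $-y_f$. All links together weigh at most $3w(A)$.

By \ref{fact:derand} we find a cut whose weight is at least that of the random hyperplane cut in expectation, minus $3\eta\, w(A)$. If a link of the second kind is not cut, move one of its ends to the other side. This does not decrease the weight of the cut and affects no other link of the second kind. Eventually all these links are cut, as they almost surely are by a random hyperplane, and the cut defines an odd map $\sigma$.

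The links of the first kind cut by an odd map have total weight $\frac12\sum_{e \in Z} w_e\big(1 + \sigma(p_e^+)\sigma(p_e^-)\big)$. Consequently the last term of $\Phi(\sigma)$ falls short of its mean by at most $\eta\, w(A)/6$. Replacing $\sigma$ by $-\sigma$ if necessary leaves that term unchanged and ensures $\Phi_1(\sigma) \ge 0$. This gives the required map.

\end{document}
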